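# On the Order of Contact of the Elliptope with Its Supporting Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how slowly a linear function can grow away from its set of minimizers on the set $\mathcal E_n$ of $n\times n$ correlation matrices. For $n\ge3$, the largest possible order of growth is exactly $2^{\lfloor n/2\rfloor}$. Equivalently, the best Hölder exponent in an error bound valid for every instance of the max-cut relaxation of order $n$ is $2^{-\lfloor n/2\rfloor}$. We also find the exact worst case when the multiplicity of the optimal dual eigenvalue and the rank $r\ge2$ of the optimal face are prescribed. Finally, we determine all the multiplicities that are compatible with a given rank and dimension of the optimal face.

*AMS Subject Classification (2020):* 15B48, 52A20, 90C22, 90C27.

*Keywords and Phrases:* correlation matrix, face, error bound, facial reduction, eigenvalue multiplicity, max-cut.

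## 1 Introduction

The **elliptope** is the convex set
$$\mathcal E_n:=\{X\in\mathbb R^{n\times n}\mid X\succeq0,\ x_{11}=\dots=x_{nn}=1\}.$$
For a symmetric matrix $C$, let $F_C$ be the face of $\mathcal E_n$ on which $\langle C,X\rangle$ is minimum. This minimization is the semidefinite relaxation of the max-cut problem [GW95]. Its dual minimizes the largest eigenvalue of $L_C+\operatorname{diag}(u)$ subject to $\sum_i u_i=0$, where $L_C$ is the Laplacian matrix with weights $c_{ij}$. Let $V_{eig}$ be the eigenspace of that eigenvalue at the optimum.

The **rank** of a face is the largest rank of a matrix in it. The **excess** of a face of rank $r$ and dimension $k$ is
$$e:=\binom r2-k .$$
We start from two theorems of Laurent and Poljak.

**THEOREM 1.1** [LP96, Theorem 3.2] *Let $1\le r\le n$. The elliptope $\mathcal E_n$ has a face of rank $r$ and excess $e$ if and only if $0\le e\le\min\left(\binom r2,\,n-r\right)$.*

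**THEOREM 1.2** [LP96, Proposition 5.11] *The face $F_C$ consists of the matrices of $\mathcal E_n$ whose range lies in $V_{eig}$. In particular, its rank is at most $\dim V_{eig}$.*

Following [DP93], Laurent and Poljak ask which values $\dim V_{eig}$ can take [LP96, Question 5.10]. Their Example 5.14 shows that it may be much larger than the rank of $F_C$. This failure of strict complementarity was studied further by de Carli Silva and Tunçel [CT19]. We determine how far it can go, and how flat it can make the boundary of $\mathcal E_n$.

Set $\operatorname{gap}(X):=\langle C,X\rangle-\min_{Y\in\mathcal E_n}\langle C,Y\rangle$. If $C$ is not diagonal, its **order of contact** $\gamma(C)$ is the infimum of the numbers $\gamma\ge1$ such that, for some $c>0$,
$$\operatorname{gap}(X)\ge c\,\operatorname{dist}(X,F_C)^{\gamma}\qquad\text{for all }X\in\mathcal E_n .\tag{1.3}$$
Our main result (Theorem 4.2) is that
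$$\max_C\gamma(C)=2^{\lfloor n/2\rfloor}\qquad\text{for all }n\ge3 .$$

Upper bounds on $\gamma(C)$ come from the theorem of Sturm [St00], in which each step of facial reduction [BW81] at most doubles the exponent. The least number of steps is called the singularity degree; see [DW17] for a survey and [Di26] for factorized programs. Tanigawa [Ta17] found matrix completion problems whose singularity degree is linear in $n$. Those problems prescribe off-diagonal entries, which is a different constraint from lying on one supporting hyperplane.

The closest work is that of Hu [Hu26], who obtains sharp bounds on the singularity degree of the SDP–RLT relaxations generated by linear equations in $0/1$ variables. In $\pm1$ variables these relaxations are faces of an elliptope. We therefore credit to [Hu26] the bound $d\le q$ in Proposition 3.1, where $d$ counts the reduction steps inside $V_{eig}$ and $q=n-\dim V_{eig}$. With Sturm's theorem, this bound gives $\gamma(C)\le2^{\lceil n/2\rceil}$.

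A large singularity degree does not, however, force an exponential order of contact. In Example 4.8 the number of steps is as large as possible and yet $\gamma(C)\le n-1$. What is new here is the exact order of contact, the sharper bound on $d$ in terms of the dimension of the face, and the resulting list of multiplicities.

The paper is organized as follows. Section 2 collects the tools. In Section 3 we find all possible values of $\dim V_{eig}$ for each rank and dimension of $F_C$. Section 4 contains the main result and its refinement for a prescribed multiplicity and a prescribed rank $r\ge2$. In Section 5 we show that the order of contact can still be exponential in $n$ for unweighted graphs of bounded degree, and also when the unique optimum is a cut matrix. Section 6 gives $\gamma(C)$ for every nondiagonal $C$ when $n=4$.

## 2 Preliminary facts

Matrices carry the Frobenius norm. Constants implied by $O(\cdot)$ may depend on $C$, but not on the variable matrix $X$ or on a small parameter $t$.

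### 2.1 The slack matrix

For a subspace $W\subseteq\mathbb R^n$, let $P_W$ be the orthogonal projection onto $W$, and set
$$F(W):=\{X\in\mathcal E_n\mid \operatorname{range}X\subseteq W\},\qquad \varphi_W(X):=\langle I-P_W,X\rangle .$$
If $X=ZZ^T$, then $\varphi_W(X)=\|Z-P_WZ\|^2$.

By duality (see [LP96, Theorem 2.9]), there is a diagonal matrix $D$ such that $S:=C+D\succeq0$ and $SA=0$ for all $A\in F_C$. The diagonal of the equation $SA=0$ determines $D$. We call $S$ the **slack matrix**. It equals $\lambda I-L_C-\operatorname{diag}(u)$, where $u$ is the optimal dual vector and $\lambda$ the optimal eigenvalue. Thus $W:=\ker S$ is $V_{eig}$, and $\operatorname{gap}(X)=\langle S,X\rangle$.

When $C$ is not diagonal, $\operatorname{gap}$ and $\varphi_W$ are within constant factors of each other on $\mathcal E_n$. Hence $\gamma(C)$ depends only on $W$.

We use the following notation throughout:

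- $m:=\dim W$ is the **multiplicity**, and $q:=n-m=\operatorname{rank}S$;
- $r$ and $e$ are the rank and the excess of $F_C=F(W)$;
- $R\subseteq W$ is the range of a matrix $A$ in the relative interior of $F_C$.

So $\dim R=r$ and $F_C=F(R)$. Since $A$ has unit diagonal, no coordinate vanishes identically on $R$.

Let $R\circ R$ be the span of the Hadamard products $x\circ x'$ with $x,x'\in R$. If $A=\operatorname{Gram}(v_1,\dots,v_n)$ with $v_i\in\mathbb R^r$, then $\dim(R\circ R)$ is the rank of the family $(v_iv_i^T)_i$. Li and Tam [LT94] proved that $\dim F_C$ equals $\binom{r+1}2$ minus this rank. Therefore
$$e=\dim(R\circ R)-\dim R .\tag{2.1}$$

### 2.2 Facial reduction

For $y\in\mathbb R^n$, write $\langle x,x'\rangle_y:=\sum_iy_ix_ix_i'$. A pair of subspaces $U\supsetneq U'$ is a **reduction step** if there is a vector $y$ with $\sum_iy_i=0$ such that $\langle\cdot,\cdot\rangle_y$ is positive semidefinite on $U$ and
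$$U'=\{x\in U\mid\langle x,x\rangle_y=0\}.$$
In this case $U$ and $U'$ are orthogonal for $\langle\cdot,\cdot\rangle_y$. Also $F(U)=F(U')$: if $ZZ^T\in F(U)$, the sum of $\langle z,z\rangle_y$ over the columns $z$ of $Z$ is $\sum_iy_i=0$.

A **reduction chain** of length $d\ge 0$ is a sequence of reduction steps $W=W_0\supsetneq\dots\supsetneq W_d=R$. The next two lemmas are the forms of the results of [BW81] and [St00] that we need. We include proofs, since the gain of a factor two at the vertices matters for odd $n$.

**LEMMA 2.2** *A reduction chain exists.*

PROOF. Suppose that $F(U)=F_C$ and $U\neq R$. Let $K$ be the convex cone of the diagonals of the positive semidefinite matrices with range in $U$. Its relative interior consists of the diagonals of those with range equal to $U$ [Ro70, Theorem 6.6]. So the all ones vector lies in $K$ but not in its relative interior. A nontrivial supporting hyperplane there [Ro70, Theorem 11.6] gives a vector $y$ with $\sum_iy_i=0$ that is nonnegative and not identically zero on $K$. This defines a reduction step from $U$. Start with $U=W$ and repeat. □

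**LEMMA 2.3** *Let $C$ be nondiagonal, with a reduction chain of length $d$. Then (1.3) holds with $\gamma=2^{d+1}$. If $r=1$, it holds with $\gamma=2^d$.*

PROOF. Let $X=ZZ^T\in\mathcal E_n$, so that $\|Z\|^2=n$. Consider a step $U\supsetneq U'$ with vector $y$, and set $Z_1:=P_UZ$. Since $\operatorname{Tr}(Z^T\operatorname{diag}(y)Z)=0$, we have
$$\operatorname{Tr}(Z_1^T\operatorname{diag}(y)Z_1)=O(\varphi_U(X)^{1/2}).$$
On $U$, the form $\langle x,x\rangle_y$ dominates a positive multiple of $\operatorname{dist}(x,U')^2$. As $\varphi_U(X)\le n$, it follows that
$$\varphi_{U'}(X)=\varphi_U(X)+\|Z_1-P_{U'}Z_1\|^2=O(\varphi_U(X)^{1/2}).$$
Along the chain, this gives $\varphi_R(X)=O(\varphi_W(X)^{1/2^d})$.

Suppose that $r=1$. Then $F_C=\{aa^T\}$ with $a\in\{-1,1\}^n$, and
$$\varphi_R(X)=\frac1n\sum_{i,h}(1-a_ia_hx_{ih})=\frac1n\sum_{i,h}|x_{ih}-a_ia_h| .$$
Hence $\operatorname{dist}(X,F_C)\le n\varphi_R(X)$, which proves the second assertion.

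In general, set $\eta:=\varphi_R(X)^{1/2}$ and $Y:=P_RXP_R$. Then $Y\succeq0$ and $\|X-Y\|=O(\eta)$, so the diagonal of $A-Y$ is $O(\eta)$. Restrict the map taking a matrix to its diagonal to the symmetric matrices with range in $R$, and fix a linear right inverse on its image. This gives a symmetric matrix $H=O(\eta)$ with range in $R$ and with the same diagonal as $A-Y$.

Since $A$ is positive definite on $R$, we have $H+\tau A\succeq0$ for some $0\le\tau=O(\eta)$. The matrix $(Y+H+\tau A)/(1+\tau)$ lies in $F_C$ and is at distance $O(\eta)$ from $X$. This proves the first assertion. □

All our lower bounds use the following immediate consequence of (1.3).

**LEMMA 2.4** *Let $X(t)\in\mathcal E_n$ satisfy $\operatorname{gap}(X(t))=O(t^g)$ as $t\downarrow0$. Suppose that some affine function vanishing on $F_C$ has absolute value at least $ct$ at $X(t)$, where $c>0$. Then $\gamma(C)\ge g$.* □

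**LEMMA 2.5** *Let $C$ be nondiagonal. If $m=1$, then $\gamma(C)=1$. Otherwise $\gamma(C)\ge2$.*

PROOF. If $m=1$, apply Lemma 2.3 with $r=1$ and $d=0$.

Let $r=1<m$. After changing signs, $F_C$ consists of the all ones matrix. Take a nonconstant $x\in W$, and let $X$ be the Gram matrix of the vectors $(\cos\theta x_i,\sin\theta x_i)$. Then $\varphi_W(X)=O(\theta^4)$, while some entry of $X$ differs from $1$ by a quantity of order $\theta^2$. Apply Lemma 2.4 with $t=\theta^2$.

Let $r\ge2$, and write $A=\operatorname{Gram}(u_1,\dots,u_n)$ with vectors spanning $\mathbb R^r$. Choose $v\in W^\perp$ and $i$ with $v_i\ne0$. Choose a unit vector $z\in\mathbb R^r$ orthogonal to $u_i$, and $h$ with $u_h^Tz\neq0$. Replacing $u_i$ by $u_i\cos t+z\sin t$ gives a Gram matrix $X$ with $\varphi_W(X)=O(t^2)$ and $(Xv)_h=tv_iu_h^Tz+O(t^2)$. The function $(Xv)_h$ vanishes on $F_C$, so Lemma 2.4 applies. □

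### 2.3 Linear equations in unit vectors

We describe examples by systems of equations $\sum_iM_{hi}u_i=0$. A **solution** is a family of unit vectors $u_1,\dots,u_n$, in any Euclidean space, that satisfies the equations.

If a solution exists, then $C:=M^TM$ is its own slack matrix, $W=\ker M$ and $q=\operatorname{rank}M$. The face $F_C$ consists of the Gram matrices of the solutions. For arbitrary unit vectors, the gap of their Gram matrix is the sum of the squared norms of the residuals of the equations.

Call the unknown $u_i$ **tight** if relaxing $\|u_i\|=1$ to $\|u_i\|\le1$ creates no new solutions.

**LEMMA 2.6** *Each of the following operations on a solvable system adds one unknown $u'$, preserves $e$, and does not decrease the order of contact.*

*(a) Add no equation. Then $(q,m,r)$ becomes $(q,m+1,r+1)$.*

*(b) Replace a tight unknown $u_i$ by $(u_i+u')/2$ in all equations. Then $(q,m,r)$ becomes $(q,m+1,r)$.*

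*(c) Add the equation $u'=u_1$. Then $(q,m,r)$ becomes $(q+1,m,r)$.*

*Operation (a) preserves tightness, and $u_i$ remains tight after (b).*

PROOF. The changes in $q$ and $m$ are clear. In (a), $R$ becomes $R\oplus\mathbb R$. In (b), assume only that $\|u_i\|\le1$. Tightness forces $(u_i+u')/2$ to be a unit vector, so $u_i=u'$. Thus (b) and (c) merely repeat a coordinate of $R$. The assertions on $r$, $e$ and tightness follow, using (2.1).

In all three cases, any family of unit vectors extends to the new system with the same gap, by repeating one vector. The matrices of the new face have principal submatrices in the old face, so the distance to the face does not decrease. □

## 3 The multiplicity of the optimal eigenvalue

For an integer $e\ge0$, let $j(e)$ be the least integer $j\ge1$ with $\binom j2\ge e$. Thus $j(e)\le e+1$ and $j\left(\binom r2\right)=r$. The following inequality lies behind all our upper bounds.

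**PROPOSITION 3.1** *If there is a reduction chain of length $d\ge1$, then*
$$d\le q\qquad\text{and}\qquad e\le\binom{q-d+1}{2}.$$
*Equivalently, $d\le q+1-j(e)$.*

PROOF. For a subspace $U$ and a set $B\subseteq\{1,\dots,n\}$, let $U_B$ be the projection of $U$ on $\mathbb R^B$. For a partition $\pi$ of $\{1,\dots,n\}$, define
$$\Phi(U,\pi):=\sum_{B\in\pi}(2\dim U_B-1)-\dim U .$$
(The summands are suggested by Kneser's theorem for Hadamard products of subspaces [MZ15], which we do not use.) For the partition into singletons, $\Phi(W,\pi)=n-m=q$.

**CLAIM 3.2** *For every reduction step $U\supsetneq U'$ and every partition $\pi$, there is a partition $\pi'$ with $\Phi(U',\pi')\le\Phi(U,\pi)-1$.*

PROOF. Let $y$ define the step. Call $B\in\pi$ active if the bilinear form $\sum_{i\in B}y_ix_ix_i'$ is nonzero on $U_B$. Since $U'\ne U$, the number $t$ of active blocks is positive. Let $T$ be their union, and set
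$$E:=\bigoplus_{B\text{ active}}U_B\subseteq\mathbb R^T,\qquad s:=\dim E .$$
The form $\beta(x,x'):=\sum_{i\in T}y_ix_ix_i'$ on $E$ is a direct sum of $t$ nonzero forms, so its rank $\rho$ is at least $t$. For $x,x'\in U$ we have $\langle x,x'\rangle_y=\beta(x_T,x'_T)$.

Set $\alpha:=\dim U_T$ and $\alpha':=\dim U'_T$. The subspaces $U_T$ and $U'_T$ of $E$ are orthogonal for $\beta$. Their images in the quotient of $E$ by the radical of $\beta$ therefore have dimensions summing to at most $\rho$. The radical has dimension $s-\rho$, so
$$\alpha+\alpha'\le\rho+2(s-\rho)\le2s-t .$$
Every vector of $U$ that vanishes on $T$ belongs to $U'$. Hence $\dim U-\dim U'=\alpha-\alpha'$.

Let $\pi'$ arise from $\pi$ by merging the active blocks into $T$. The terms of the other blocks do not increase on passing to $U'$. Thus
$$\Phi(U',\pi')-\Phi(U,\pi)\le(2\alpha'-1)-(2s-t)+(\alpha-\alpha')\le-1 .\qquad\square$$

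By the claim, some partition $\pi$ satisfies $\Phi(R,\pi)\le q-d$. The integers
$$\nu_0:=\sum_{B\in\pi}\dim R_B-r,\qquad \nu_B:=\dim R_B-1\quad(B\in\pi)$$
are nonnegative, and their sum is $\Phi(R,\pi)$. In particular $d\le q$.

Moreover, $R\circ R\subseteq\bigoplus_BR_B\circ R_B$. By (2.1),
$$e\le\sum_B\binom{\dim R_B+1}2-r=\nu_0+\sum_B\binom{\nu_B+1}2\le\binom{q-d+1}2 .$$
The last step uses that $\nu\mapsto\binom{\nu+1}2$ is increasing, superadditive and at least $\nu$ on the nonnegative integers. □

The next lemma supplies the extremal systems.

**LEMMA 3.3** *Let $e\ge0$, $j:=j(e)$, $N:=j+e+1$, and let $j\le q_0\le e+1$. There is a solvable system of $q_0$ independent equations in $u_1,\dots,u_N$ whose face has rank $j$ and excess $e$, and in which $u_N$ is tight. If $j\ge2$, it has a solution in which $u_N$ is orthogonal to another unknown.*

PROOF. We first find unit vectors $c_1,\dots,c_N$ spanning $\mathbb R^j$, and a vector $y$ with $j$ negative and $e+1$ positive entries, such that
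$$y_N>0,\qquad\sum_iy_ic_ic_i^T=0,\qquad\operatorname{rank}(c_ic_i^T\mid1\le i\le N)=N-1 .\tag{3.4}$$
For $j=1$, take $c_1=c_2=1$ and $y=(-1,1)$.

Let $j\ge2$, and let $f_1,\dots,f_j$ be the standard basis of $\mathbb R^j$. The integer $s:=e-\binom{j-1}2$ satisfies $1\le s\le j-1$. Choose linearly independent vectors $x_1,\dots,x_s$ whose first $j-1$ coordinates are positive and whose last coordinate is zero. For $j=2$, take $x_1=f_1$. Set
$$x_0:=-(x_1+\dots+x_s),\qquad G:=\sum_{i=0}^sx_ix_i^T .$$
Then $G_{ab}>0$ for $a,b<j$, and
$$\sum_{i=0}^s(f_j+x_i)(f_j+x_i)^T+\sum_{a<b<j}G_{ab}(f_a-f_b)(f_a-f_b)^T=(s+1)f_jf_j^T+\sum_{a<j}\Big(\sum_{b<j}G_{ab}\Big)f_af_a^T .$$
There are $e+1$ vectors on the left and $j$ on the right. Normalizing them gives the $c_i$ and the relation in (3.4).

The rank one matrices from $f_a$ and $f_a-f_b$, with indices below $j$, span the symmetric matrices with zero last column. The last columns of those from $f_j,f_j+x_1,\dots,f_j+x_s$ are linearly independent. So the rank in (3.4) is at least $\binom j2+s+1=N-1$, and the relation gives equality.

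For $j\ge3$, let $c_N$ be the normalization of $f_1-f_2$, which is orthogonal to $f_j$. For $j=2$, let it be the normalization of $f_2+f_1$, which is orthogonal to $f_2-f_1$.

Taking traces in (3.4) gives $\sum_iy_i=0$. Let $R_0$ be the range of $\operatorname{Gram}(c_1,\dots,c_N)$, and let $R_1$ be its orthogonal complement for the nondegenerate form $\langle\cdot,\cdot\rangle_y$. By (3.4), $R_0\subseteq R_1$. These subspaces have codimensions $e+1$ and $j$, respectively.

The $j$ coordinates with $y_i<0$ correspond to $f_1,\dots,f_j$, so $R_0$ projects bijectively onto them. Each $x\in R_1$ is therefore a sum $x'+x''$, with $x'\in R_0$ and with $x''\in R_1$ supported where $y_i>0$. Then $\langle x,x\rangle_y=\langle x'',x''\rangle_y$. Hence the form is positive semidefinite on $R_1$, and its null vectors there are exactly the vectors of $R_0$.

Choose a subspace $U$ of codimension $q_0$ with $R_0\subseteq U\subseteq R_1$, and take $q_0$ equations with kernel $U$. Suppose that $u_1,\dots,u_N$ satisfy them, with $\|u_N\|\le1$ and all other norms equal to $1$. The columns $z$ of the matrix with rows $u_i^T$ lie in $U$, so
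$$0\le\sum_z\langle z,z\rangle_y=\sum_iy_i\|u_i\|^2=y_N(\|u_N\|^2-1)\le0 .$$
Thus $\|u_N\|=1$ and all columns lie in $R_0$. So $u_N$ is tight and the face is $F(R_0)$. It contains the Gram matrix of the $c_i$, so it has rank $j$. Its excess is $N-1-j=e$ by (2.1) and (3.4). □

**THEOREM 3.5** *Let $r$ and $e$ satisfy the conditions of Theorem 1.1. Let $C$ range over the symmetric matrices for which $F_C$ has rank $r$ and dimension $\binom r2-e$.*

*(i) If $e=n-r$, then $\dim V_{eig}=r$.*

*(ii) If $e<n-r$, then the values of $\dim V_{eig}$ are exactly the integers $m$ with $r\le m\le n-j(e)$.*

PROOF. We always have $m\ge r$. Equality occurs for $C=I-P_R$, where $R$ comes from any face with the given parameters.

Suppose that $m>r$. A reduction chain then has length $d\ge1$, and Proposition 3.1 gives $q\ge j(e)$. The vector $y\neq0$ of any step is orthogonal to $R\circ R$, so $e\le n-1-r$ by (2.1). This proves (i). It also proves necessity in (ii), where $r\le n-e-1\le n-j(e)$.

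Conversely, let $e<n-r$ and $r\le m\le n-j(e)$. Set $q:=n-m$ and $q_0:=\min(q,e+1)$. Take the system of Lemma 3.3 and apply operation (a) of Lemma 2.6 exactly $r-j(e)\ge0$ times. The result has rank $r$, excess $e$ and multiplicity $m_0:=r+e+1-q_0$.

If $q_0=q$, then $m_0\le m$ because $r+e+1\le n$. Otherwise $m_0=r\le m$. Now apply (b) $m-m_0$ times, and then (c) $q-q_0$ times. □

## 4 The order of contact

Given the parameters of a cost matrix, set
$$\delta:=\max\big(0,\ \min(q+1-j(e),\ n-q-r)\big).$$

**THEOREM 4.1** *Every nondiagonal $C$ satisfies (1.3) with $\gamma=2^{\delta+1}$, and with $\gamma=2^\delta$ if $r=1$.*

PROOF. Each reduction step lowers the dimension, so a reduction chain has length $d\le m-r=n-q-r$. With Proposition 3.1 this gives $d\le\delta$. Apply Lemmas 2.2 and 2.3. □

**THEOREM 4.2** *For $n\ge3$, the maximum of $\gamma(C)$ over the nondiagonal symmetric $n\times n$ matrices is $2^{\lfloor n/2\rfloor}$. It is attained by a matrix with entries in $\{0,\pm1,\pm2\}$. If $n$ is even and $C$ attains the maximum, then $F_C$ is an edge joining two cut matrices and $\dim V_{eig}=n/2+1$.*

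Here a cut matrix is a matrix $aa^T$ with $a\in\{-1,1\}^n$. The lower bound uses repeated squaring, as does Sturm's example for general semidefinite systems [St00]. The point is to carry out each squaring with only two new unit vectors and one linear equation.

PROOF. We have $2\delta\le n-r$. Theorem 4.1 therefore gives $\gamma(C)\le2^{1+\lfloor(n-r)/2\rfloor}$ for $r\ge2$, and $\gamma(C)\le2^{\lfloor(n-1)/2\rfloor}$ for $r=1$. This proves the upper bound.

For even $n$, equality requires $r=2$ and $\delta=n/2-1$. This forces $q=n/2-1$ and $j(e)=1$, so $e=0$. Then $F_C$ has dimension $1$ and rank $2$, and its endpoints have rank $1$.

For $n=3$, the bound is attained by the system $u_1=u_2$, by Lemma 2.5. By Lemma 2.6(a), it remains to treat $n=2d+2$ with $d\ge1$.

Take unknowns $p_0,p_1$ and $a_\ell,b_\ell$ for $1\le\ell\le d$. Use the abbreviations
$$p_\ell:=p_{\ell\bmod2},\qquad z_\ell:=\tfrac12(a_\ell+b_\ell),\qquad w_\ell:=\tfrac12(a_\ell-b_\ell),\qquad w_{d+1}:=0 ,$$
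and consider the system
$$z_\ell+w_{\ell+1}=p_\ell\qquad(1\le\ell\le d).\tag{4.3}$$
If $M$ is its matrix, the off-diagonal entries of $4M^TM$ lie in $\{0,\pm1,\pm2\}$. Neither a positive scaling nor a change of the diagonal affects the order of contact.

For unit vectors we have $\|z_\ell\|^2+\|w_\ell\|^2=1$. So, in a solution, $w_{\ell+1}=0$ implies $\|z_\ell\|=1$ and then $w_\ell=0$. By downward induction, the solutions are given by $a_\ell=b_\ell=p_\ell$, with $p_0$ and $p_1$ arbitrary.

Now let $0<t<1$, and define
$$t_1:=t,\qquad t_{\ell+1}:=1-\sqrt{1-t_\ell^2}\le t_\ell^2 .\tag{4.4}$$
Take $p_0$ and $p_1$ orthonormal, and set
$$a_\ell:=(1-t_{\ell+1})p_\ell+t_\ell\,p_{\ell-1},\qquad b_\ell:=(1-t_{\ell+1})p_\ell-t_\ell\,p_{\ell-1}.\tag{4.5}$$
These are unit vectors, with $z_\ell=(1-t_{\ell+1})p_\ell$ and $w_\ell=t_\ell p_{\ell-1}$ for $\ell\le d$. All equations (4.3) hold except the last, whose residual has norm $t_{d+1}$. For $C=M^TM$, the gap is therefore $t_{d+1}^2\le t^{2^{d+1}}$.

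On the other hand, $w_1^Tp_0$ is a linear function of the Gram matrix. It vanishes on $F_C$ and equals $t$ here. Lemma 2.4 gives $\gamma(C)\ge2^{d+1}=2^{n/2}$. □

For instance, $n=20$ and $t=1/2$ give a correlation matrix of rank two whose gap is below $10^{-308}$. Yet it differs from every optimal matrix by at least $1/2$ in some entry.

We next show that the dependence on the dimension of the face in Theorem 4.1 is also sharp, once $r\ge2$ and $n$ is large enough.

**THEOREM 4.6** *Let $n,q,r,e$ be integers with $r\ge2$, $0\le e\le\binom r2$, $\delta\ge1$ and $n\ge r+e+2\delta$. Then some $n\times n$ matrix $C$ with parameters $q,r,e$ has $\gamma(C)=2^{\delta+1}$.*

PROOF. Set $d:=\delta$, $j:=j(e)$ and $q_0:=\min(q-d+1,e+1)$. Then $j\le q_0\le e+1$. Take the system of Lemma 3.3 and add $r-j$ free unknowns. This initial system has rank $r$ and excess $e$, and $u_N$ is tight. It has a solution in which $u_N$ is orthogonal to another unknown $u_h$; when $j=1$, use a free unknown for $u_h$.

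Remove $u_N$, and introduce unknowns $a_\ell,b_\ell$ for $1\le\ell\le d$, with $z_\ell$ and $w_\ell$ as before. Substitute $z_d$ for $u_N$ in the initial equations. For $0\le \ell\le d$, let $p_\ell$ stand for $z_d$ if $d-\ell$ is even, and for $u_h$ otherwise. Add the equations
$$z_\ell+w_{\ell+1}=p_\ell\qquad(\ell=d-1,\dots,1).$$
In this order, each added equation contains a new unknown $a_\ell$. So we have $q_1:=q_0+d-1$ independent equations in $n_1:=r+e+2d$ unknowns.

Consider a solution, allowing $\|a_1\|\le1$. We have $\|z_\ell\|^2+\|w_\ell\|^2\le1$ for all $\ell$. Tightness of $u_N$ gives $\|z_d\|=1$, so $w_d=0$. Downward induction then gives $a_\ell=b_\ell=p_\ell$ for all $\ell$. Thus $a_1$ is tight, and the solutions are those of the initial system with some vectors repeated. The rank and the excess are still $r$ and $e$.

Fix a solution of the initial system with $u_N\perp u_h$. Define $a_\ell$ and $b_\ell$ by (4.4) and (4.5), reading $p_\ell$ there as $u_N$ when $d-\ell$ is even and as $u_h$ otherwise. Then $z_d=(1-t_{d+1})u_N$, so every residual is $O(t_{d+1})$. One of the functions $w_1^Tz_d$ and $w_1^Tu_h$ is at least $t(1-t_{d+1})$, and both vanish on the face. By Lemma 2.4, the order of contact is at least $2^{d+1}$.

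Finally, $q_1\le q$ and $n_1-q_1\le n-q$. Indeed, either $q_1=q$ and $n_1\le n$, or $q_1=e+d$ and $n_1-q_1=r+d\le n-q$. Operations (b) and then (c) of Lemma 2.6 bring the parameters to $n$ and $q$. Theorem 4.1 gives equality. □

**COROLLARY 4.7** *Let $2\le r\le m\le n-1$. Among the matrices $C$ for which $F_C$ has rank $r$ and $\dim V_{eig}=m$, the largest order of contact is*
$$2^{\,1+\min(n-m,\ m-r)} .$$

PROOF. The upper bound follows from Theorem 4.1. If $m>r$, apply Theorem 4.6 with $e=0$. If $m=r$, such matrices exist by Theorem 3.5, and Lemma 2.5 applies. □

The length of the reduction chains alone does not yield these lower bounds.

**EXAMPLE 4.8** Let $n=2d+1\ge3$. Let $W$ consist of the vectors $(f(1),\dots,f(n))$, where $f(\tau)$ is a polynomial of degree at most $d$, and take $C=I-P_W$.

Let $X=\operatorname{Gram}(u_1,\dots,u_n)\in\mathcal E_n$ satisfy $\varphi_W(X)\le\eta^2$, where $0<\eta\le1$. There is a vector polynomial $f$ of degree at most $d$ with $\|u_i-f(i)\|\le\eta$ for all $i$. By interpolation, the coefficients of $\|f(\tau)\|^2-1$ are $O(\eta)$. So $f(\tau)=O(1)$ for $|\tau|\le\eta^{-1/(2d)}$, and its nonconstant coefficients are $O(\eta^{1/(2d)})$. It follows that
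$$1-x_{ih}=\tfrac12\|u_i-u_h\|^2=O(\eta^{1/d}).$$
Hence $F_C$ consists of the all ones matrix, and $\gamma(C)\le2d=n-1$.

Nevertheless, every reduction chain has length $d$, the largest value possible for this $n$. Indeed, consider a step from the polynomials of degree at most $\ell$. The constant $1$ is a null vector of the form. If $\tau^a$ is null and $a\le\ell-2$, then
$$\langle\tau^{a+1},\tau^{a+1}\rangle_y=\langle\tau^a,\tau^{a+2}\rangle_y=0 .$$
So the step lowers the degree by exactly one. □

## 5 Consequences for the max-cut relaxation

An exponential order of contact needs neither negative weights nor dense graphs.

**PROPOSITION 5.1** *For each $d\ge4$ there is a simple graph with $n=5d$ nodes and maximum degree at most $10$ whose adjacency matrix $C$ satisfies $\gamma(C)\ge2^{n/5+1}$.*

PROOF. The nodes are $a_\ell,b_\ell,\bar b_\ell,c_\ell,c'_\ell$ for $1\le\ell\le d$. The graph is the union of the following cliques:

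- $\{b_\ell,\bar b_\ell\}$ for $\ell\le d$;
- $\{c_\ell,c_{\ell+2}\}$, $\{c'_\ell,c_{\ell+2}\}$ and $\{c_\ell,c'_{\ell+2}\}$ for $\ell\le d-2$;
- $\{a_\ell,b_\ell,c_\ell,c'_\ell,a_{\ell+1},\bar b_{\ell+1}\}$ for $\ell<d$, and $\{a_d,b_d,c_d,c'_d\}$.

The degrees are at most $10$, and two of these cliques share at most one node. So $C$ agrees off the diagonal with $M^TM$, where $M$ is the clique–node incidence matrix. The associated equations say that the vectors of each clique sum to zero.

Set $p_\ell:=-c_\ell$. Since $d\ge4$, the first two families of equations amount to $\bar b_\ell=-b_\ell$, $c'_\ell=c_\ell$ and $p_{\ell+2}=-p_\ell$. The third family then reads (4.3). As before, the system is solvable and $w_1=0$ in every solution.

Take $p_\ell:=(\cos\frac{\ell\pi}2,\sin\frac{\ell\pi}2)$ for $0\le\ell\le d$. Define $a_\ell,b_\ell$ by (4.5), and the other vectors by the relations above. The gap is $4t_{d+1}^2$, and $w_1^Tc_2=t$. Apply Lemma 2.4. □

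The order of contact can also be exponential when the relaxation has a unique optimum and that optimum is a cut.

**PROPOSITION 5.2** *For $n=4d+1$ with $d\ge1$, there is a matrix $C$ such that $F_C$ is a single cut matrix and $\gamma(C)\ge2^{(n+3)/4}$.*

PROOF. Take unknowns $p$ and $a_\ell,b_\ell,a'_\ell,b'_\ell$ for $1\le\ell\le d$. Set $w_\ell:=\frac12(a_\ell-b_\ell)$, $h_\ell:=p-\frac12(a_\ell+b_\ell)$ and $h_{d+1}:=0$. The equations are
$$a'_\ell=p+2w_\ell-4h_\ell-h_{\ell+1},\qquad b'_\ell=p-2w_\ell-4h_\ell-h_{\ell+1}.$$
In a solution with $h_{\ell+1}=0$, the polynomial $\|p+\tau w_\ell-\tau^2h_\ell\|^2-1$ vanishes at $\tau=0,\pm1,\pm2$. It has degree at most four, so it is zero, which gives $h_\ell=w_\ell=0$. By downward induction, the solutions are the families in which all unknowns equal $p$.

Now take $p$ and $z$ orthonormal. For small $t>0$, set $s_1:=t$ and
$$s_{\ell+1}:=1-4s_\ell-\sqrt{1-8s_\ell+4s_\ell^2}=6s_\ell^2+O(s_\ell^3).$$
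With $\sigma_\ell:=\sqrt{2s_\ell-s_\ell^2}$, the vectors
$$a_\ell,b_\ell:=(1-s_\ell)p\pm\sigma_\ell z,\qquad a'_\ell,b'_\ell:=(1-4s_\ell-s_{\ell+1})p\pm2\sigma_\ell z$$
have unit length. They satisfy all equations except the two with $\ell=d$. The gap is $2s_{d+1}^2=O(t^{2^{d+1}})$, while $1-a_1^Tp=t$. Apply Lemma 2.4. □

When $F_C$ is a single cut matrix, Theorem 4.1 gives $\gamma(C)\le2^{\lfloor(n-1)/2\rfloor}$. We have not determined the exact maximum in this case, which is the only rank left out of Corollary 4.7.

The nearly optimal matrices constructed above also slow down the central path. For $\mu>0$, let $X_\mu$ minimize $\langle C,X\rangle-\mu\log\det X$ over the positive definite matrices of $\mathcal E_n$.

**COROLLARY 5.3** *For the cost matrix $C=M^TM$ of (4.3), with $n=2d+2$, there is $c>0$ such that*
$$\operatorname{dist}(X_\mu,F_C)\ge c\,\mu^{1/2^d}\qquad(0<\mu<1).$$

PROOF. Let $X$ be the Gram matrix given by (4.5) with $t=\mu^{1/2^{d+1}}$, so that $\operatorname{gap}(X)\le\mu$. By optimality of $X_\mu$, the matrix $C-\mu X_\mu^{-1}$ is diagonal. Hence
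$$\langle X_\mu^{-1},X\rangle=n+\langle C,X-X_\mu\rangle/\mu\le n+1 ,$$
and so $X\preceq(n+1)X_\mu$. Let $v\in\mathbb R^n$ be the vector of coefficients of $w_1$. Then $v^TX_\mu v\ge t^2/(n+1)$, whereas $v^TYv=0$ for all $Y\in F_C$. □

## 6 The supporting hyperplanes of $\mathcal E_4$

An order of contact larger than two first appears for $n=4$. In this case we can give the order of contact of every cost matrix.

**THEOREM 6.1** *Let $C$ be a nondiagonal symmetric $4\times4$ matrix with slack matrix $S$.*

*(i) If $S$ has rank $3$, then $\gamma(C)=1$.*

*(ii) If $S=vv^T$, where up to order and signs $v=(\alpha+\beta,-\alpha,-\beta,0)$ with $\alpha,\beta>0$, then $\gamma(C)=4$.*

*(iii) In all other cases, $\gamma(C)=2$.*

PROOF. Lemma 2.5 gives (i), and gives $\gamma(C)\ge2$ in the remaining cases.

In case (ii), every solution has $u_1=u_2=u_3$. The vectors
$$(1,0),\quad\big(\sqrt{1-\beta^2t^2},\,\beta t\big),\quad\big(\sqrt{1-\alpha^2t^2},\,-\alpha t\big),\quad(0,1)$$
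have gap $O(t^4)$ and $x_{24}-x_{14}=\beta t$. So $\gamma(C)=4$, by Lemma 2.4 and Theorem 4.2.

Conversely, suppose that $\gamma(C)>2$. Theorem 4.1 forces $q=1$ and $r=2$. Write $S=vv^T$, and let $s$ be the number of nonzero entries of $v$. Since $\sum_iv_iu_i=0$ has a solution, no $|v_i|$ exceeds the sum of the others.

If all these inequalities were strict, then by [LP96, Theorem 2.6] some $s\times s$ correlation matrix would have its kernel spanned by the nonzero part of $v$. Together with the $4-s$ free unknowns, this would give $r=3$. So one $|v_i|$ equals the sum of the others. In every solution the $s$ vectors on the support of $v$ then agree up to sign, and $r=5-s$. Hence $s=3$, which is case (ii). □
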